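# OP-BROS: Bi-Sketching Without a Random Input Complement

Claude

*Autonomous unpublished manuscript*

## Abstract

Sketched methods for stochastic bilevel optimization apply the lower Hessian and the mixed Jacobian to low-rank versions of an auxiliary state. OPR-BROS makes these inputs unbiased by appending fresh random directions to a learned history basis. We ask what happens when those directions are deleted. The inputs become biased, and the auxiliary state can stay far from the solution of its linear system. Nevertheless, we prove that under bounded oracle noise the resulting method, OP-BROS, keeps the $K^{-1/2}$ stationarity rate without an error buffer.

With Oja's rule and a random start, the time-averaged second moment of its input is asymptotically at most that of a fresh Haar sketch. The proof is a volume argument on the Grassmannian and needs no eigengap, restart, or injected noise. With a periodic SVD, this second moment is asymptotically at most that of the best unbiased sketch of the same rank. For $m$ rows and rank $r$, the latter can improve on every principal–random factor by a factor $m/(4r)$. The iteration bound is then linear in the compression ratio instead of quadratic.

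## 1 Introduction

Sample weights, data mixtures, and hyperparameters are judged by the model that training produces from them. Tuning them is therefore a bilevel problem. With matrix parameters in $\mathcal Y=\prod_\ell\mathbb R^{m_\ell\times n_\ell}$, it reads

$$\min_x\ \Phi(x):=f(x,Y^\star(x)),\qquad Y^\star(x):=\arg\min_{Y\in\mathcal Y}g(x,Y).\tag{1}$$

Here $f=\mathbb E\,\ell_f$ and $g=\mathbb E\,\ell_g$ are accessed through samples, and $g(x,\cdot)$ is strongly convex.

**Hypergradients and the auxiliary system.** Put $\mathcal H=\nabla^2_{YY}g$ and $\mathcal J=\nabla^2_{xY}g$. At any point $(x,Y)$, define

$$Z^\circ:=\mathcal H^{-1}[\nabla_Yf],\qquad G:=\nabla_xf-\mathcal J[Z^\circ].\tag{2}$$

At $Y=Y^\star(x)$, these are the auxiliary solution $Z^\star(x)$ and the hypergradient $\nabla\Phi(x)$. Single-loop methods maintain a state $Z^k$ that tracks $Z^\star(x^k)$ (Dagréou et al., 2022; Chen et al., 2024).

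**OPR-BROS as a starting point.** BROS (Zhang et al., 2026) runs this recursion in random subspaces and corrects the resulting bias with a probe. OPR-BROS (Anonymous, 2027) instead uses $Q_o\mathcal H[Q_iZ^k]$ and $\mathcal J[Q_jZ^k]$, with independent low-rank lifts of mean identity. The input lifts $Q_i,Q_j$ share $r_h$ history directions, learned from $Z^k$ by Oja's rule. Each also has $r_f\ge1$ fresh directions. If $\omega$ bounds the second moments of the lifts, order $\omega^2\varepsilon^{-2}$ iterations give $\mathbb E\|\nabla\Phi\|^2\le\varepsilon$.

**Limitations of the random complement.** For a history projector $\Pi$ and total width $r=r_h+r_f$, Equation (5) of OPR-BROS gives

$$\mathbb E\|QZ\|^2=\|\Pi Z\|^2+(1+\chi)\|(I-\Pi)Z\|^2,\qquad 1+\chi\ge\frac{m-r_h}{r_f}\ge\frac mr.\tag{3}$$

**L1. Convergence rests on the fresh directions.** The convergence theorem does not use what the basis learns. The separate Oja guarantee assumes a fixed signal, an eigengap, and a warm start.

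**L2. History can hurt.** A misaligned basis makes (3) larger than its value for a fully fresh sketch.

**L3. A perfect basis can still be expensive.** Any energy it misses is amplified by at least $m/r$, even if $Z$ has rank only $2r$.

Purely principal projections can fail in single-level training (He et al., 2024b; Li et al., 2026), so the complement appears indispensable. We examine the case that OPR-BROS excludes: *what happens at $r_f=0$ in the two input branches?*

**Key contributions.**

**C1. Exact convergence from biased inputs.** The auxiliary recursion cancels the input bias on time average, provided both branches receive the same input (Theorem 3.1). This addresses **L1**.

**C2. Oja's rule explores by itself.** From a random start, the basis asymptotically captures at least an $r/m$ share of the accumulated signal energy, although the signal depends on the basis (Lemma 3.1). On time average, its input is then no more costly than a fresh one. This addresses **L1** and **L2**.

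**C3. Truncation matches the best unbiased sketch.** With a periodic SVD, the input second moment is asymptotically at most the minimum over all unbiased sketches of that rank (Lemma 3.2 and Proposition 3.1). This addresses **L3**.

Our noise assumptions are stronger than those of OPR-BROS, and the guarantees hold for sufficiently large horizons. Appendix A discusses earlier work.

**Notation.** Norms on $\mathcal Y$ are Frobenius norms, and projectors act blockwise. A subscript $k$ evaluates a population quantity at $(x^k,Y^k)$, while $\mathcal H^{k+1}$ and $\mathcal J^{k+1}$ are sample operators at that point. The expectation $\mathbb E_k$ conditions on the information $\mathcal F_k$ available before iteration $k$.

## 2 OP-BROS: Purely Principal Inputs

### 2.1 Why a Biased Input Can Suffice

Freeze $(x,Y)$ and ignore noise. With input $\widehat Z^k$, the auxiliary recursion is $Z^{k+1}=Z^k-\gamma\mathcal H[\widehat Z^k-Z^\circ]$. Summing gives

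$$\frac1K\sum_{k<K}\widehat Z^k-Z^\circ=\frac{\mathcal H^{-1}[Z^0-Z^K]}{\gamma K}.\tag{4}$$

If the state stays bounded, the average input is therefore correct in the limit. The upper direction is affine in its input, so its average is correct too.

Now take $\widehat Z=\Pi Z$. To first order, $\langle Z,\mathcal H^{-1}Z\rangle$ changes by $2\gamma(\langle Z,Z^\circ\rangle-\|\Pi Z\|^2)$. Stability thus requires the basis to capture enough of $Z$.

### 2.2 Two History Rules

Let $\Pi_\ell^k$ be an orthogonal projector of rank $r_\ell\ge1$. For $\Pi=UU^\top$ and symmetric $S$, write the Oja step of OPR-BROS as

$$\phi_S(\Pi):=\text{the orthogonal projector onto }\operatorname{range}\big(U+(I-\Pi)SU\big).\tag{5}$$

**Rule O (Oja).** Set $\eta=\sqrt\gamma$ and $p_k=\max\{1,\lceil\sqrt\eta\,\|Z^{k+1}\|^2\rceil\}$. Obtain $\Pi_\ell^{k+1}$ by applying $\phi_S$ to $\Pi_\ell^k$ a total of $p_k$ times, with $S=\frac{\eta}{m_\ell p_k}Z_\ell^{k+1}(Z_\ell^{k+1})^\top$. This is a single Oja step unless the state is large.

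**Rule S (SVD).** Fix a period $1\le\tau\le\gamma^{-1/2}$. When $\tau$ divides $k$, let $\Pi_\ell^k$ project onto $r_\ell$ leading left singular vectors of $Z_\ell^k$. Otherwise keep the previous projector.

We associate a norm with each rule:

$$N_{\rm O}(Z)^2:=\sum_\ell\frac{r_\ell}{m_\ell}\|Z_\ell\|^2,\qquad N_{\rm S}(Z)^2:=\max_{\operatorname{rank}\Pi_\ell=r_\ell}\|\Pi Z\|^2.\tag{6}$$

Let $\mathcal R_{\rm O}$ and $\mathcal R_{\rm S}$ be the squared dual norms. We omit the subscript in statements that hold for both rules. With $\varrho=\min_\ell r_\ell/m_\ell$,

$$\varrho\|Z\|^2\le N(Z)^2\le\|Z\|^2,\qquad 2\langle Z,Z'\rangle\le N(Z)^2+\mathcal R(Z').\tag{7}$$

### 2.3 The Single-Loop Recursion

**Algorithm 1 (OP-BROS).** For $k=0,\dots,K-1$:

1. Set $\widehat Z^k=\Pi^kZ^k$. Draw samples and output lifts $Q_g^k,Q_u^k,Q_o^k$.
2. At $(x^k,Y^k)$, form
$$\widehat V_k=Q_g^k\nabla_Y\ell_g,\qquad \widehat S_k=Q_o^k\mathcal H^{k+1}[\widehat Z^k]-Q_u^k\nabla_Y\ell_f,\qquad \widehat W_k=\nabla_x\ell_f-\mathcal J^{k+1}[\widehat Z^k].$$
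3. Update
$$h^{k+1}=(1-\theta)h^k+\theta\widehat W_k,\qquad Z^{k+1}=Z^k-\gamma\widehat S_k,$$
$$Y^{k+1}=Y^k-\beta\widehat V_k,\qquad x^{k+1}=x^k-\alpha h^{k+1}.$$
4. Obtain $\Pi^{k+1}$ from Rule O or Rule S.

Steps 1–3 are OPR-BROS with $Q_i=Q_j=\Pi^k$, except that the upper step uses the newest moving average.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1 (Regularity).** The functions $f,g$ are $C^2$, and $\nabla f,\nabla g,\nabla^2g$ are $L$-Lipschitz. Each $g(x,\cdot)$ is $\mu$-strongly convex, and $\inf\Phi>-\infty$.

**Assumption 3.2 (Bounded oracles).** Sample derivatives are unbiased. Almost surely, $\ell_g$ is $C^2$ and, at every point,
$$\|\nabla\ell_f\|\le L,\qquad\|\nabla_Y\ell_g-\nabla_Yg\|\le L,\qquad\|\nabla^2\ell_g-\nabla^2g\|_{\rm op}\le\sigma\le L.$$

**Assumption 3.3 (Output lifts and initialization).**

- The output lifts are measurable functions of $\Pi^k$ and a fresh seed. They satisfy $\mathbb E_kQ=I$ and $0\preceq Q\preceq\omega I$.
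- Seeds, samples, and the initialization are mutually independent.
- The law of $(x^0,Y^0,Z^0,h^0)$ has bounded support and does not depend on $K$. On this support, $\Phi(x^0)-\inf\Phi+\|Y^0-Y^\star(x^0)\|^2+\|Z^0\|^2+\|h^0\|^2\le\Delta$.
- For Rule O, this law has a bounded density, and the $\Pi_\ell^0$ are Haar distributed, independently of each other and of the other initial variables.

Fresh Haar lifts of width $r$ qualify with $\omega=m/r$. The Stiefel principal–random lifts and $Q=I$ also qualify. The three output lifts may coincide. A uniform perturbation of any fixed starting point supplies the density.

For constants $\alpha_0>0$ and $c\ge1$, we use

$$\alpha=\alpha_0K^{-1/2},\qquad\beta=\theta=c\alpha,\qquad\gamma=K^{-1/12}.\tag{8}$$

The letter $C$ denotes constants depending only on $\mu,L,\Delta$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$. They are deterministic and uniform in the iteration index, but may depend on all fixed data, including the dimensions. The lemmas below take Assumptions 3.1–3.3, the stepsizes (8), and $K$ sufficiently large.

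### 3.2 Energy Capture and Stability

**Lemma 3.1 (Capture).** *With probability at least $1-1/K$, for all $k\le K$,*

$$\sum_{t<k}N(Z^t)^2\le\sum_{t<k}\|\widehat Z^t\|^2+O(\gamma^{1/4})\Big(K+\sum_{t<k}\|Z^t\|^2\Big).\tag{9}$$

For Rule O, the reason is geometric. Whenever the basis captures less than an $r/m$ share, the Oja step expands volume on the Grassmannian. The other updates contract volume much more slowly, and there is too little room for the expansion to continue. The argument applies even with exact oracles and $Q=I$, when only the starting point is random.

**Lemma 3.2 (Stability and input second moment).** *There is a constant $\Gamma$, independent of $K$, such that with probability at least $1-4/K$,*

$$\max_{k\le K}\|Z^k\|\le K^{2/5},\qquad\sum_{k<K}\|Z^k\|^2\le\Gamma K,\qquad\sum_{k<K}\|\widehat Z^k\|^2\le\sum_{k<K}\mathcal R(Z_k^\circ)+o(K).\tag{10}$$

### 3.3 Main Convergence Guarantee

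Define
$$B^2:=\sup_x\mathcal R(Z^\star(x)),\qquad\Lambda:=\omega+(\omega-1+\sigma^2)B^2.$$

**Theorem 3.1 (Stationarity of OP-BROS).** *Under Assumptions 3.1–3.3, there are $c,C$ depending only on $\mu,L,\Delta$ with the following property. For either history rule, any $\alpha_0>0$, and all sufficiently large $K$, Algorithm 1 with stepsizes (8) satisfies*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla\Phi(x^k)\|^2\le C\Big(\frac1{K\alpha}+\Lambda\alpha\Big).\tag{11}$$

*Proof sketch.* The bias of $\widehat W_k$ is a linear image of the expected increment of $Z^k$. Subtracting the corresponding image of $Z^k$ from $h^k$ removes it, up to a lower-order term. Lemma 3.2 controls this term and the remaining variance. Appendix B gives the full proof. □

Taking $\alpha_0=\Lambda^{-1/2}$ gives the following.

**Corollary 3.1 (Iteration complexity).** *For sufficiently small $\varepsilon$, a uniformly chosen iterate has $\mathbb E\|\nabla\Phi\|^2\le\varepsilon$ after $\lceil C\Lambda\varepsilon^{-2}\rceil$ iterations.*

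**Role of history.** The next proposition compares the last bound in (10) with unbiased sketching.

**Proposition 3.1 (Comparison with unbiased inputs).**

- *(a) $\mathcal R_{\rm S}(Z)\le\mathcal R_{\rm O}(Z)=\mathbb E\|QZ\|^2$, where $Q$ is a fresh Haar lift of widths $r_\ell$.*
- *(b) Every random $X$ with mean $Z$ and $\operatorname{rank}X_\ell\le r_\ell$ satisfies $\mathbb E\|X\|^2\ge\mathcal R_{\rm S}(Z)$.*
- *(c) For one block, $\mathcal R_{\rm S}(Z)\le(\|Z\|+\|Z\|_{\rm nuc}/\sqrt r)^2$.*
- *(d) For one block, let $Z$ have exactly $2r$ nonzero singular values, all equal. Then $\mathcal R_{\rm S}(Z)\le2\|Z\|^2$. Every principal–random lift of total width $r$ has $\mathbb E\|QZ\|^2\ge\frac m{2r}\|Z\|^2$, whatever its history basis.*

For one block, (b) is the sharp bound of Benzing et al. (2019); see also Barnes et al. (2025). They attain it with carefully designed samplers. Lemma 3.2 shows that plain truncation does as well once it is placed inside the auxiliary recursion.

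**Rank dependence.** Take one block, history rank $r$, and fresh Haar outputs of width $r$, so that $\omega=m/r$.

- Both rules have $\Lambda\le C\omega^2$. They recover the OPR-BROS order with no fresh input direction.
- Rule S has $\Lambda\le C\omega\,(1+\sup_x\|Z^\star(x)\|_{\rm nuc}^2/r)$. This is linear in $\omega$ whenever $Z^\star$ has rank of order $r$.

If the outputs are unsketched and the second-order oracles are exact, then $\Lambda=1$. The input rank disappears from (11) entirely, even at rank one.

## 4 Memory and Computational Complexity

**Storage.** OP-BROS keeps the same persistent states as OPR-BROS. The state $Z^k$ does the work of an error buffer.

**Derivative work.** The Hessian and Jacobian branches use one direction, so they share a forward tangent. This removes the separate Jacobian sweep counted in Appendix D.2 of OPR-BROS.

**A single shared factor.** Assumption 3.3 allows one Stiefel principal–random factor $P=[U,P_{\rm fresh}]$ for all outputs. The Hessian query is then $P^\top\mathcal H^{k+1}\big[P\binom{U^\top Z^k}{0}\big]$. Thus a shared-projection query needs no correction probe if its fresh input coordinates are set to zero.

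**History updates.** On the event (10), Rule O averages $1+o(1)$ Oja steps per block and iteration. Rule S uses one truncated SVD per block every $\tau$ iterations. Neither calls an oracle.

## 5 Exact Examples

We report no numerical experiments. Three exactly solvable cases show the role of each hypothesis. In all of them, $(x,Y)$ is frozen, the oracles are exact, $\mathcal H=I$, $r=1$, and $0<\gamma<1$.

**The branches must share their input.** Let $Z^\circ=I_2$ and $Q_o=Q_u=I$. Under Rule S with $\tau=1$, the recursion has the orbit
$$\operatorname{diag}(2,2-\gamma)\ \longleftrightarrow\ \operatorname{diag}(2-\gamma,2).$$
The inputs alternate between $\operatorname{diag}(2,0)$ and $\operatorname{diag}(0,2)$. Their average is $Z^\circ$, and their second moment is the optimal value $4$. The state itself averages $(2-\gamma/2)Z^\circ$. A Jacobian branch given an *unbiased* sketch of $Z^k$ would be wrong by that factor.

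**Oja's rule needs a generic start.** In the same problem, take $Z^0$ diagonal and $\Pi^0=e_1e_1^\top$. The Oja increment always vanishes. Hence $Z_{22}^k=Z_{22}^0+\gamma k$, and the input converges to $\operatorname{diag}(1,0)\ne Z^\circ$.

**The output complement cannot also be deleted.** Let $Z\in\mathbb R^{2\times1}$, use Rule S, and set $Q_o=Q_u=\Pi^k$. If $\langle Z^0,Z^\circ\rangle>0$, the state stays on the ray through $Z^0$ and converges to the projection of $Z^\circ$ onto it.

## 6 Conclusion

The input branches of a bi-sketched bilevel method need no random complement. The auxiliary recursion removes their bias, Oja's rule finds the missing directions, and truncation matches the best unbiased sketch. We have not shown that Rule O also attains $\mathcal R_{\rm S}$, or that bounded noise can be weakened to bounded variance. The horizon threshold in our proof is large and unoptimized.

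## References

- Anonymous. OPR-BROS: History-aware principal–random bi-sketching for bilevel optimization. Submitted to ICLR, 2027.
- L. P. Barnes, S. Cameron, B. Howard. On unbiased low-rank approximation with minimum distortion. arXiv:2505.09647, 2025.
- F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. ICML, 2019.
- X. Chen, T. Xiao, K. Balasubramanian. Optimal algorithms for stochastic bilevel optimization under relaxed smoothness conditions. JMLR, 2024.
- Y. K. Cheung, G. Piliouras. Vortices instead of equilibria in minmax optimization. COLT, 2019.
- M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.
- J. Düngler, A. Sanyal. Optimal rates for adaptive private $k$-PCA. arXiv:2611.12419, 2026.
- H. Furstenberg. Noncommuting random products. Trans. AMS, 1963.
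- Y. He, J. Hu, X. Huang, S. Lu, B. Wang, K. Yuan. Distributed bilevel optimization with communication compression. arXiv:2405.18858, 2024a.
- Y. He, P. Li, Y. Hu, C. Chen, K. Yuan. Subspace optimization for large language models with convergence guarantees. arXiv:2410.11289, 2024b.
- Y. Li, Y. Zhang, C. Fang. PRAC: Principal-random subspace for LLM activation compression and memory-efficient training. arXiv:2602.23111, 2026.
- T. Lin, S. U. Stich, L. Barba, D. Dmitriev, M. Jaggi. Dynamic model pruning with feedback. ICLR, 2020.
- *Linear regret for Oja's algorithm under oblivious rank-one rewards.* arXiv:2612.14446, 2026.
- A. M. McDonald, M. Pontil, D. Stamos. Spectral $k$-support norm regularization. NeurIPS, 2014.
- E. Oja. Simplified neuron model as a principal component analyzer. J. Math. Biol., 1982.
- E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. arXiv:2408.10332, 2024.
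- S. U. Stich, J.-B. Cordonnier, M. Jaggi. Sparsified SGD with memory. NeurIPS, 2018.
- M. Welling. Herding dynamical weights to learn. ICML, 2009.
- S. Xie, C. Chen, K. Yuan. From PowerSGD to PowerSGD+. arXiv:2509.11254, 2025.
- H. Zhang, B. Kong, E. Zhang, K. Yuan. BROS: Bias-corrected randomized subspaces for memory-efficient single-loop bilevel optimization. arXiv:2605.10288, 2026.
- J. Zhao et al. GaLore: Memory-efficient LLM training by gradient low-rank projection. ICML, 2024.

# Appendix

## A Related Work

**Unbiased low-rank sketches.** PRAC (Li et al., 2026) combines principal and random directions, and OPR-BROS carries this construction to bilevel operators. BROS and OPR-BROS both rely on conditional unbiasedness and on $Z^k$ tracking $Z^\star$. Our proof uses neither property on the input side. The norm $\mathcal R_{\rm S}^{1/2}$ is the spectral $k$-support norm (McDonald et al., 2014).

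**Feedback and biased compression.** Identity (4) is the mechanism of herding (Welling, 2009). Our corrected moving average adapts the virtual iterates of error feedback (Stich et al., 2018). He et al. (2024a) apply error feedback to messages in distributed bilevel optimization, using additional states. Lin et al. (2020) evaluate gradients at a pruned copy of a dense iterate, and their bounds retain a pruning error. The periodic SVD follows GaLore (Zhao et al., 2024). Xie et al. (2025) show that warm-started power iteration can fail even with error feedback, and repair it with SVD restarts.

**Oja's rule on dependent signals.** For the rule of Oja (1982), Price and Xun (2024) treat streams fixed in advance with a large spectral ratio. Düngler and Sanyal (2026) allow adaptive updates with a fixed conditional mean and an eigengap. Regret against the best direction can be linear even for oblivious streams (arXiv:2612.14446). Lemma 3.1 competes with the average subspace, and allows the signal to react to the basis. The relation between projective Jacobians and norm growth is classical (Furstenberg, 1963). Volume arguments also appear in learning in games (Cheung and Piliouras, 2019).

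## B Complete Proof of Theorem 3.1

Lemma 3.1 is proved in Appendix C, using only Section B.1.

### B.1 Preliminaries

We have $\mu I\preceq\mathcal H\preceq LI$, $\|\mathcal J\|_{\rm op}\le L$, and $\|\nabla f\|\le L$. Hence $\mathcal H^{-1}$, $M:=\mathcal J\mathcal H^{-1}$, $Z^\circ$, and $G$ are bounded by $C$ and are $C$-Lipschitz in $(x,Y)$. Since $Y^\star$ is $(L/\mu)$-Lipschitz, $\nabla\Phi$ is also bounded by $C$ and $C$-Lipschitz.

Write
$$y_k=\|Y^k-Y^\star(x^k)\|,\qquad z_k=\|Z^k\|,\qquad a_k=\|\widehat Z^k\|\le z_k,$$
and let $\delta_k$ be the distance from $(x^k,Y^k)$ to $(x^{k+1},Y^{k+1})$. Almost surely,

$$\|\widehat S_k\|+\|\widehat W_k\|=O(1+a_k),\qquad\|\widehat V_k\|=O(1+y_k),\qquad\delta_k=O(\alpha)(1+y_k+\|h^{k+1}\|).\tag{12}$$

In particular, all states are bounded for each fixed $K$, so every expectation below is finite.

Let $X_k^Y=-\langle Y^k-Y^\star(x^k),\widehat V_k-\mathbb E_k\widehat V_k\rangle$. Strong convexity gives
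$$\|Y^{k+1}-Y^\star(x^k)\|^2\le(1-2\mu\beta)y_k^2+2\beta X_k^Y+\beta^2\|\widehat V_k\|^2.$$
The target moves by at most $C\alpha\|h^{k+1}\|$. Young's inequality with parameter $\mu\beta$ therefore yields

$$y_{k+1}^2\le(1-\mu\beta)y_k^2+2\beta(1+\mu\beta)X_k^Y+2\beta^2\|\widehat V_k\|^2+C\beta c^{-2}\|h^{k+1}\|^2.\tag{13}$$

Next, put $\mathcal E_k=\langle Z^k,\mathcal H_k^{-1}Z^k\rangle\in[z_k^2/L,\,z_k^2/\mu]$ and $\mathcal E_k'=\langle Z^{k+1},\mathcal H_k^{-1}Z^{k+1}\rangle$. Let $X_k^Z=-\langle\mathcal H_k^{-1}Z^k,\widehat S_k-\mathbb E_k\widehat S_k\rangle$. Since $\mathbb E_k\widehat S_k=\mathcal H_k[\widehat Z^k-Z_k^\circ]$ and $\langle Z^k,\widehat Z^k\rangle=a_k^2$, and since $\mathcal H^{-1}$ is Lipschitz,

$$\mathcal E_k'-\mathcal E_k=2\gamma\big(\langle Z^k,Z_k^\circ\rangle-a_k^2+X_k^Z\big)+O(\gamma^2)(1+a_k^2),\qquad\mathcal E_{k+1}\le(1+C\delta_k)\mathcal E_k'.\tag{14}$$

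### B.2 Proof of Lemma 3.2

Let $X_t$ be martingale differences with $|X_t|\le w_t$, where $w_t$ is $\mathcal F_t$-measurable. For fixed $\lambda>0$, Hoeffding's lemma and Ville's inequality show that, with probability at least $1-1/K$,
$$\sum_{t<j}X_t\le\lambda\sum_{t<j}w_t^2+\frac{\log K}\lambda\qquad\text{for all }j.$$
Set $R=K^{2/5}$ and apply this three times:

| $X_t$ | $w_t$ | $\lambda$ |
|---|---|---|
| $X_t^Y$ | $O(y_t(1+y_t))$ | $K^{-9/10}$ |
| $X_t^Z$ | $O(z_t(1+a_t))$ | $K^{-9/10}$ |
| $\mathcal E_tX_t^Z$ | $O(\mathcal E_tz_t(1+a_t))$ | $\sqrt\gamma/R^4$ |

Work on the intersection of these three events and (9). It has probability at least $1-4/K$.

We prove $y_k,z_k\le R$ by induction. This holds at $k=0$. Suppose it holds for all $t<k$, and put $\Sigma_k=K+\sum_{t<k}z_t^2$. For $j\le k$, the three inequalities become

$$\sum_{t<j}X_t^Y\le o(1)\Big(K+\sum_{t<j}y_t^2\Big),\qquad\sum_{t<k}X_t^Z\le o(1)\Sigma_k,\tag{15}$$

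$$\sum_{t<k}\mathcal E_tX_t^Z\le O(\sqrt\gamma)\sum_{t<k}\mathcal E_t(1+a_t^2)+\frac{R^4\log K}{\sqrt\gamma}.\tag{16}$$

**Step 1: the slow states.** Convexity gives $\|h^{t+1}\|^2\le(1-\theta)\|h^t\|^2+\theta\|\widehat W_t\|^2$. Sum this over $t<j$ using (12). Then sum (13), using (15) and absorbing the term $o(\beta)\sum y_t^2$. We obtain

$$\sum_{t<k}\big(\|h^{t+1}\|^2+y_t^2\big)=O(\Sigma_k),\qquad\max_{j\le k}\big(\|h^j\|^2+y_j^2\big)=O(\alpha\Sigma_k).\tag{17}$$

**Step 2: the average energy.** Since $\mathcal E_t'=O(1+z_t^2)$ and $z_t\le R$, Cauchy–Schwarz and (17) give
$$\sum_{t<k}\delta_t\mathcal E_t'\le O(\alpha R)\sum_{t<k}(1+y_t+\|h^{t+1}\|)(1+z_t)=O(K^{-1/10})\Sigma_k=o(\gamma)\Sigma_k.$$
Sum (14) and divide by $\gamma$. Using $\mathcal E_k\ge0$, $\mathcal E_0/\gamma=o(K)$, (15), and (7),
$$2\sum_{t<k}a_t^2\le\sum_{t<k}N(Z^t)^2+\sum_{t<k}\mathcal R(Z_t^\circ)+o(1)\Sigma_k.$$
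Substituting (9) gives

$$\sum_{t<k}a_t^2\le\sum_{t<k}\mathcal R(Z_t^\circ)+o(1)\Sigma_k.\tag{18}$$

By (7), (9), and (18), $\varrho\sum_{t<k}z_t^2\le O(K)+o(1)\Sigma_k$. Hence $\Sigma_k\le\Gamma K$, with $\Gamma$ independent of $k$ and $K$. Now (17) gives $y_k=O(K^{1/4})\le R$, and $\delta_t=O(K^{-1/4})$ for $t<k$.

**Step 3: the maximal energy.** By (12), $|\mathcal E_t'-\mathcal E_t|=O(\gamma)(1+z_t)(1+a_t)$. Expand $(\mathcal E_t')^2=\mathcal E_t^2+2\mathcal E_t(\mathcal E_t'-\mathcal E_t)+(\mathcal E_t'-\mathcal E_t)^2$ and use (14):
$$\mathcal E_{t+1}^2-\mathcal E_t^2\le-\big(4\gamma-O(\gamma^2)\big)\mathcal E_ta_t^2+4\gamma\mathcal E_tX_t^Z+O\big(\gamma R+K^{-1/4}R^2\big)(1+z_t^2).$$
Sum over $t<k$ and insert (16). The total coefficient of $\sum\mathcal E_ta_t^2$ is $-4\gamma+O(\gamma^{3/2})<0$. Therefore
$$\mathcal E_k^2\le\mathcal E_0^2+O\big(\gamma RK+K^{3/4}R^2\big)+4\sqrt\gamma\,R^4\log K=o(R^4),$$
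because $RK=K^{1.4}$, $K^{3/4}R^2=K^{1.55}$, and $R^4=K^{1.6}$.

Thus $z_k\le R$, which closes the induction. Taking $k=K$ in Step 2 proves the other two claims of (10). □

### B.3 Proof of Theorem 3.1

**Removing the bias.** Let $\nu_k=\widehat W_k+M_k\widehat S_k-G_k$. We have
$$\mathbb E_k\widehat W_k=G_k-\mathcal J_k[\widehat Z^k-Z_k^\circ],\qquad M_k\mathbb E_k\widehat S_k=\mathcal J_k[\widehat Z^k-Z_k^\circ],$$
so $\mathbb E_k\nu_k=0$.

Assumption 3.3 gives $\mathbb E_kQ^2\preceq\omega I$. The conditional variances of the Hessian and Jacobian terms are therefore at most $((\omega-1)L^2+\omega\sigma^2)a_k^2$ and $\sigma^2a_k^2$. Those of the two upper-gradient terms are at most $\omega L^2$ each. Since $\sigma\le L$,

$$\mathbb E_k\|\nu_k\|^2\le C\big(\omega+(\omega-1+\sigma^2)a_k^2\big).\tag{19}$$

By definition, $\widehat W_k=G_k+\nu_k+\gamma^{-1}M_k(Z^{k+1}-Z^k)$. Set $\tilde h^k=h^k-\frac\theta\gamma M_kZ^k$. Substitution gives
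$$\tilde h^{k+1}=(1-\theta)\tilde h^k+\theta(G_k+\nu_k+b_k),\qquad b_k=-\frac{\theta M_kZ^k+(M_{k+1}-M_k)Z^{k+1}}\gamma.$$
By (12) and $\alpha^2/\gamma^2=O(K^{-5/6})$,

$$\|b_k\|^2=O(K^{-5/6})(1+z_k^2)(1+y_k^2+\|h^{k+1}\|^2).\tag{20}$$

**One-step inequalities.** Put $e^k=\tilde h^k-\nabla\Phi(x^k)$. Then $e^{k+1}=u+v$, where
$$u=(1-\theta)e^k+\theta\nu_k,\qquad v=\theta\big(G_k-\nabla\Phi(x^k)+b_k\big)+\nabla\Phi(x^k)-\nabla\Phi(x^{k+1}).$$
Using $\|u+v\|^2\le(1+\theta)\|u\|^2+\frac2\theta\|v\|^2$ and $\|G_k-\nabla\Phi(x^k)\|\le Cy_k$,

$$\mathbb E_k\|e^{k+1}\|^2\le(1-\theta)\|e^k\|^2+2\theta^2\mathbb E_k\|\nu_k\|^2+C\theta\,\mathbb E_k\big[y_k^2+\|b_k\|^2+c^{-2}\|h^{k+1}\|^2\big].\tag{21}$$

Smoothness of $\Phi$ gives
$$\Phi(x^{k+1})\le\Phi(x^k)-\tfrac\alpha2\|\nabla\Phi(x^k)\|^2-\tfrac\alpha2(1-C\alpha)\|h^{k+1}\|^2+\tfrac\alpha2\|h^{k+1}-\nabla\Phi(x^k)\|^2.$$
The last vector equals $e^{k+1}+\frac\theta\gamma M_{k+1}Z^{k+1}+\nabla\Phi(x^{k+1})-\nabla\Phi(x^k)$. Hence

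$$\Phi(x^{k+1})\le\Phi(x^k)-\tfrac\alpha2\|\nabla\Phi(x^k)\|^2-\tfrac\alpha4\|h^{k+1}\|^2+\tfrac{3\alpha}2\|e^{k+1}\|^2+\alpha\,O(K^{-5/6})(1+z_k^2).\tag{22}$$

**Summation.** Let $T$ be the first $k<K$ with $z_k>R$ or $\sum_{t\le k}z_t^2>\Gamma K$, and let $T=K$ if there is none. Then $\{k<T\}\in\mathcal F_k$, and $T=K$ on the event (10). Write $\operatorname{av}(u_k)=K^{-1}\mathbb E\sum_{k<T}u_k$, and define
$$\mathsf P=\operatorname{av}\|\nabla\Phi(x^k)\|^2,\quad\mathsf H=\operatorname{av}\|h^{k+1}\|^2,\quad\mathsf Y=\operatorname{av}(y_k^2),\quad\mathsf E=\operatorname{av}\|e^{k+1}\|^2,\quad\mathsf A=\operatorname{av}(a_k^2),$$
$$\mathsf D=\frac1{K\alpha}+\alpha\big(\omega+(\omega-1+\sigma^2)\mathsf A\big).$$
By (20) and the definition of $T$,
$$\operatorname{av}\|b_k\|^2=O(K^{-5/6})+O(K^{-5/6}R^2)(\mathsf Y+\mathsf H)=o(1)(\mathsf D+\mathsf Y+\mathsf H).$$

Multiply (13), (21), and (22) by $\mathbf 1_{k<T}$, sum, and take expectations. Using (19) and $\mathbb E_k\|\widehat V_k\|^2\le\omega L^2(1+y_k^2)$, we get
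$$\mathsf Y\le Cc\,\mathsf D+Cc^{-2}\mathsf H,$$
$$\mathsf E\le Cc\,\mathsf D+C\mathsf Y+\big(Cc^{-2}+o(1)\big)\mathsf H,$$
$$2\mathsf P+\mathsf H\le C\mathsf D+6\mathsf E.$$
The constants $C$ here do not depend on $c$. Fix $c$ so large that, after substitution, the coefficient of $\mathsf H$ on the right of the last line is at most $\frac12$ for large $K$. Then $\mathsf P+\mathsf H+\mathsf Y\le C\mathsf D$.

**The leading constant.** Since $\mathsf A\le\Gamma$, we have $\mathsf Y=O(K^{-1/2})$. Also $\mathcal R(Z_k^\circ)\le B^2+O(y_k)$, because $Z^\circ$ is bounded and Lipschitz. Lemma 3.2 now gives
$$\mathsf A\le B^2+O(\sqrt{\mathsf Y})+o(1)+4\Gamma/K=B^2+o(1).$$
Thus $\mathsf D\le\frac1{K\alpha}+2\Lambda\alpha$ for large $K$.

Finally, $\nabla\Phi$ is bounded and $\Pr(T<K)\le4/K$. The left side of (11) is therefore at most $\mathsf P+C/K$. □

## C Guarantees for the History Rules

This appendix proves Lemma 3.1.

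### C.1 Periodic SVD

Let $t'\le t$ be the latest refresh. By (12), $1+z$ changes by a factor $1+O(\gamma)$ per iteration. Since $\gamma\tau\le\sqrt\gamma$, it follows that $\|Z^t-Z^{t'}\|=O(\sqrt\gamma)(1+z_t)$. Moreover $N_{\rm S}(Z^{t'})=\|\Pi^tZ^{t'}\|$, so
$$N_{\rm S}(Z^t)\le a_t+2\|Z^t-Z^{t'}\|.$$
Squaring and summing proves (9) almost surely. □

### C.2 Oja's Rule in Closed Loop

Give the Grassmannian of rank-$r$ projectors on $\mathbb R^m$ its invariant probability measure. Jacobians are taken with respect to this measure.

**Lemma C.1 (One Oja step).** *For sufficiently small $S\succeq0$, the map $\phi_S$ is a diffeomorphism. Uniformly in $\Pi$,*

$$\log\operatorname{Jac}\phi_S(\Pi)=r\operatorname{tr}S-m\operatorname{tr}(\Pi S)+O(\|S\|^2),\qquad\operatorname{tr}(\phi_S(\Pi)S)\ge\operatorname{tr}(\Pi S).\tag{23}$$

*The smallness threshold and the implied constant depend only on $m$.*

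*Proof.* The matrix in (5) has full column rank, since multiplying it by $U^\top$ gives $I$. Thus $\phi_S(\Pi)$ is smooth in $(S,\Pi)$, and $\phi_0$ is the identity.

The Grassmannian is compact, so $\phi_S$ is a diffeomorphism for small $S$. Taylor's theorem gives $\log\operatorname{Jac}\phi_S=\operatorname{div}v_S+O(\|S\|^2)$, where $v_S=\frac d{dt}\phi_{tS}\big|_{t=0}$. Because
$$U+t(I-\Pi)SU=(I+tS)U(I-tU^\top SU)+O(t^2),$$
the field $v_S$ is the velocity of $\operatorname{range}((I+tS)U)$.

Choose orthonormal coordinates with $\Pi=\operatorname{diag}(I_r,0)$, and use the chart $X\mapsto\operatorname{range}\binom IX$. In this chart,
$$v_S(X)=S_{21}+S_{22}X-XS_{11}-XS_{12}X.$$
The invariant density is even in $X$, because $\operatorname{diag}(I,-I)$ is orthogonal. Its gradient at $0$ therefore vanishes, and
$$\operatorname{div}v_S(\Pi)=r\operatorname{tr}S_{22}-(m-r)\operatorname{tr}S_{11}=r\operatorname{tr}S-m\operatorname{tr}(\Pi S).$$

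The second claim is the calculation behind Equation (43) of OPR-BROS. Put $F=(I-\Pi)SU$ and $D=(I+F^\top F)^{-1}$. Then $\phi_S(\Pi)=(U+F)D(U+F)^\top$, and
$$\operatorname{tr}(\phi_S(\Pi)S)-\operatorname{tr}(\Pi S)=\operatorname{tr}\big[DF^\top F(2I-U^\top SU)\big]+\operatorname{tr}\big[DF^\top SF\big].$$
Both terms are nonnegative when $0\preceq S\preceq2I$. □

*Proof of Lemma 3.1 for Rule O.* Condition on all samples and seeds. The run is then a deterministic function of its initial point $w=(s^0,\Pi^0)$, where $s=(x,Y,Z,h)$. Equip the state space with Lebesgue measure times the invariant measures. By Assumption 3.3, $w$ still has density at most some constant $p_{\max}$.

Say that a map $\mathcal T$ has Jacobian $J$ if
$$\int\psi(\mathcal Tw)\,J(w)\,dw=\int\psi(w)\,dw$$
for every measurable $\psi\ge0$. Jacobians multiply under composition. Suppose a map changes one group of coordinates by a diffeomorphism that depends measurably on the others. By Tonelli's theorem, its Jacobian is the Jacobian within that group.

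**Lower bound on the Jacobian.** One iteration is a composition of five such maps, which update $h,Z,Y,x,\Pi$ in that order. The derivatives of the first four, each with respect to its own variable, are
$$(1-\theta)I,\qquad I-\gamma Q_o^k\mathcal H^{k+1}\Pi^k,\qquad I-\beta Q_g^k\nabla_{YY}^2\ell_g,\qquad I.$$
Each is everywhere within $O(\gamma)$ of the identity. These maps are therefore global diffeomorphisms in their own variables, with log-Jacobians at least $-O(\gamma)$.

In the fifth map, $Z^{k+1}$ and $p_k$ are fixed, and each substep has $\|S\|\le\sqrt\eta$. By the second part of (23), every intermediate projector captures at most as much of $Z_\ell^{k+1}$ as $\Pi_\ell^{k+1}$ does. Summing the first part of (23) over substeps and blocks bounds the log-Jacobian below by
$$\eta\big(N_{\rm O}(Z^{k+1})^2-a_{k+1}^2-O(\sqrt\eta)\,z_{k+1}^2\big).$$

Let $\mathcal T_k$ be the map formed by the first $k\le K$ iterations, and let $J_k$ be its Jacobian. We have shown that

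$$\log J_k\ge\eta\sum_{t=1}^k\big(N_{\rm O}(Z^t)^2-a_t^2-O(\sqrt\eta)\,z_t^2\big)-O(\gamma K).\tag{24}$$

**Upper bound on the Jacobian.** By (12) and the Lipschitz continuity of $Y^\star$, we have $\|s^{t+1}-s^t\|=O(\gamma)(1+\|s^t\|)$. Every run from the initial support therefore has $s^k$ in a ball $\mathbb B$ of radius $e^{O(\gamma K)}$. Consequently,
$$\mathbb E[J_k\mid\text{samples, seeds}]\le p_{\max}\int\mathbf 1\{s(\mathcal T_kw)\in\mathbb B\}\,J_k(w)\,dw=p_{\max}\operatorname{vol}(\mathbb B)=e^{O(\gamma K)}.$$

By Markov's inequality and a union bound, with probability at least $1-1/K$,
$$\log J_k\le O(\gamma K)+2\log K\qquad\text{for all }1\le k\le K.$$
Combine this with (24) and divide by $\eta=\sqrt\gamma$:
$$\sum_{t=1}^k\big(N_{\rm O}(Z^t)^2-a_t^2\big)\le O(\gamma^{1/4})\sum_{t=1}^kz_t^2+O(\sqrt\gamma\,K).$$
Adding the bounded term at $t=0$ proves (9). □

## D Proof of Proposition 3.1

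**(a)** The quantity $N_{\rm O}(Z)^2$ is the Haar average of $\|\Pi Z\|^2$, and $N_{\rm S}(Z)^2$ is its maximum. Duality reverses this order. The squared dual of $N_{\rm O}$ is $\sum_\ell\frac{m_\ell}{r_\ell}\|Z_\ell\|^2$, which equals $\mathbb E\|QZ\|^2$.

**(b)** If $\operatorname{rank}X_\ell\le r_\ell$, then $X=\Pi X$ for an admissible $\Pi$. Hence $\langle X,Z'\rangle\le\|X\|N_{\rm S}(Z')$ for all $Z'$, so $\mathcal R_{\rm S}(X)\le\|X\|^2$. Jensen's inequality completes the proof.

**(c)** Split $Z'$ into its best rank-$r$ approximation and a remainder. The first part has norm $N_{\rm S}(Z')$, and the second has operator norm at most $N_{\rm S}(Z')/\sqrt r$. Thus $\langle Z,Z'\rangle\le(\|Z\|+\|Z\|_{\rm nuc}/\sqrt r)\,N_{\rm S}(Z')$.

**(d)** Split the SVD of $Z$ into two halves of rank $r$, and let $X$ be twice a uniformly chosen half. Then $\mathbb EX=Z$ and $\|X\|^2=2\|Z\|^2$, so (b) gives the first claim. Every history projector of rank at most $r$ satisfies $\|(I-\Pi)Z\|^2\ge\|Z\|^2/2$, so (3) gives the second. □
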